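\documentclass[11pt]{article}

\usepackage{amssymb,fullpage,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scenario-Based Robust Binary Search Trees:\\ Worst-Case Regret and Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well one Binary Search Tree (BST) on $n$ keys can serve $k\ge2$ frequency distributions, called {\em scenarios}. Angelopoulos, D\"urr, Elenter and Melidi constructed a tree whose cost in each scenario is at most $\lceil\log_2(k+1)\rceil$ times the optimum for that scenario. We replace this factor by an additive term. In polynomial time we find a tree of {\em regret} at most
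\[
\log_2k+\Big(1-\frac1k\Big)\log_2\log_2n+O\big((\log\log n)^{5/6}\big),
\]
and we show that for all $n\ge k^2$ the first two terms are necessary, up to an additive constant.

We also compete with the best robust tree for the given instance, with $k$ part of the input. For the competitive ratio and the worst-case cost we give a polynomial-time approximation scheme. For the regret and the worst-case cost we give a polynomial-time algorithm with additive error $\log_2\log_2k+7$, and we prove that error $(1-\eps)\log_2\log_2k$ is NP-hard to achieve, for every fixed $\eps>0$.
\end{abstract}

\paragraph*{keywords}
Binary Search Tree, robust optimization, scenarios, regret, approximation scheme, hardness of approximation.

\section{Introduction}
\label{sec:introduction}

Consider a static dictionary that is shipped to $k$ groups of users, each with its own known access frequencies. For any one group, Knuth's algorithm~\cite{knuth} finds a {\em Binary Search Tree} (BST) with the least expected number of comparisons. If all groups must share one tree, how many extra comparisons does a group have to accept? And how closely can an efficient algorithm approach the best compromise?

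This is the {\em robust BST} problem of Angelopoulos, D\"urr, Elenter and Melidi~\cite{adem}. Each group is a {\em scenario}, and all searches are successful. In every scenario, the cost of the shared tree is compared with the optimum for that scenario. The largest quotient is the {\em competitive ratio} of the tree, and the largest difference is its {\em regret}. The main theorem of~\cite{adem} on BSTs gives a tree of competitive ratio $\lceil\log(k+1)\rceil$, where all logarithms are binary. The same paper shows that exact minimization of either measure is NP-hard.

As a function of $k$ alone, this ratio cannot be lowered~\cite{adem}. However, the instances that show this have optimal cost $1$ in each scenario. When the optimal costs are of order $\log n$, the theorem allows a regret of order $\log k\cdot\log n$. It also gives no better guarantee on instances that admit a much better tree. In this work we strengthen it in both respects.

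\subsection{Contribution}
\label{subsec:contribution}

In Section~\ref{sec:approx} we approximate the best robust tree of a given instance, for an unbounded number of scenarios. We first prove that the optimal regret and the optimal worst-case cost are NP-hard to approximate within an additive $(1-\eps)\log\log k$ (Theorem~\ref{thm:hard}). We then give a polynomial-time algorithm with additive error $\log\log k+7$ for either measure (Theorem~\ref{thm:additive}). For the competitive ratio and the worst-case cost we give a polynomial-time approximation scheme (Theorem~\ref{thm:ptas}). This lowers the approximation factor $\lceil\log(k+1)\rceil$ that follows from~\cite{adem} to $1+\eps$.

In Section~\ref{sec:regret} we bound the regret itself. Let $C\le\lceil\log(n+1)\rceil$ be the largest of the $k$ optimal costs, and let $\Lambda=\log(eC)$. The ratio of~\cite{adem} bounds the regret by $(\lceil\log(k+1)\rceil-1)\,C$. We construct a tree of regret at most
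\[
\log k+(1-1/k)\Lambda+O(\Lambda^{5/6})
\]
(Theorem~\ref{thm:upper}), and we give instances that require $\log k+(1-1/k)\Lambda-7$ (Theorem~\ref{thm:lower}). For two scenarios, the worst-case regret is therefore $(\frac12+o(1))\log\log n$. This separates BSTs from Huffman trees, whose regret is at most $\lceil\log k\rceil$ for every $n$~\cite{adem}.

As for techniques, the hardness proof rests on a family of level bounds that no BST satisfies, although for each of many labels there is a BST that violates them only on the keys associated with that label. The additive algorithm rounds a distribution over trees by rebuilding only $\mathrm{poly}(k)$ blocks at a time, which makes its error independent of $n$. The regret bound interleaves pieces of the $k$ optimal trees. In each part of the key space it follows the tree of a random scenario, drawn according to that scenario's local share of the weight. A concave potential shows that at most about a $1-1/k$ fraction of the weight is neglected in this way.

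\subsection{Related Work}
\label{subsec:related}

The closest work is~\cite{adem}, and we know of no later improvement of its bounds. Dinitz et al.~\cite{dinitz} study binary search with predicted distributions, and also incur a logarithmic factor when combining several predictions. General approximation schemes for min-max problems, such as those of~\cite{aissi}, assume a constant number of scenarios.

The cost of an optimal BST for a distribution of entropy $H$ lies between $H-\log(H+1)-O(1)$ and $H+O(1)$~\cite{gm,bayer,deprisco}. Allen~\cite{allen} showed that the order of the keys affects this cost substantially. Evans and Kirkpatrick~\cite{ek} showed how to balance a BST while moving each key down by about $\log\log n$ levels at most. Gagie~\cite{gagie} and Bose and Dou\"ieb~\cite{bd} obtained related bounds by turning levels into weights and rebuilding the tree, a device that we use in both approximation algorithms. The entropy bounds directly give regret $\log k+\log\log n+O(1)$. We record this as Proposition~\ref{prop:entropy} and do not regard it as new. For fixed $k$ it has the wrong leading constant.

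We borrow several further ideas. Our linear program is the usual one associated with a dynamic program~\cite{mrc}, and we use the sparsity of its rounding step as in~\cite{lst}. Treating the top levels exactly and paying for repairs below them is an idea from approximation schemes for prefix codes~\cite{gmy}. Choosing a scenario with its posterior probability is Thompson's rule~\cite{thompson}. The pairwise disjoint lists in our reduction follow the analyses of set cover by Feige~\cite{feige} and Moshkovitz~\cite{moshkovitz}.

\section{Approximating the Best Robust Tree}
\label{sec:approx}

\subsection{Background and Measures}
\label{subsec:approx.background}

The keys are $1,\dots,n$, and an {\em interval} is a set of consecutive keys. We write $L_T(x)$ for the level of key $x$ in a BST $T$, the root having level $1$. For a non-negative weight vector $\nu$, let $\nu(X)=\sum_{x\in X}\nu_x$ and $\cost(T,\nu)=\sum_{x\in T}\nu_xL_T(x)$, and let $\OPT(\nu)$ be the least cost of a BST on all keys. An instance consists of $k\ge2$ rational probability vectors $F^1,\dots,F^k$. With $\OPT_s=\OPT(F^s)$, the {\em worst-case cost}, {\em competitive ratio} and {\em regret} of $T$ are, respectively,
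\[
\max_s\cost(T,F^s),\qquad \max_s\frac{\cost(T,F^s)}{\OPT_s},\qquad \max_s\{\cost(T,F^s)-\OPT_s\}.
\]
Deleting a key in the usual way increases no level, and inserting a leaf changes none. Keys of weight zero can therefore be ignored. We use three elementary properties of a BST $T$.

\begin{itemize}
\item[(P1)] The keys can be given increasing {\em positions} in $(0,1)$ such that the position of $x$ is a multiple of $2^{-L_T(x)}$. Indeed, put the root at $1/2$, and put the children of a key of level $\ell$ at distance $2^{-\ell-1}$ on either side of it.
\item[(P2)] Level $\ell$ holds at most $2^{\ell-1}$ keys. Hence the $j$-th smallest level is at least $\log(j+1)$, and any $m$ keys satisfy $\sum_x2^{-L_T(x)}\le\frac12\lceil\log(m+1)\rceil$.
\item[(P3)] A non-empty interval $J$ has a unique key of least level, its {\em top key} $t$, whose subtree contains $J$. The {\em restriction} $T|J$ is the BST on $J$ in which the ancestors of a key are its ancestors in $T$ that lie in $J$. For $x\in J$ we have $L_T(x)\ge L_T(t)-1+L_{T|J}(x)$.
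\end{itemize}

\begin{lemma}\label{lem:join}
Let an interval be partitioned into intervals $J_1,\dots,J_m$, each with its own BST, and let $w_1,\dots,w_m>0$ have sum at most $1$. The trees can be joined into one BST so that the level of each key of $J_j$ grows by at most $\log(1/w_j)+2$. In particular, if $J_j$ is a single key, its level is at most $\log(1/w_j)+3$. For rational weights this takes polynomial time.
\end{lemma}
\begin{proof}
Gilbert and Moore~\cite{gm} construct an ordered binary tree whose $j$-th leaf is at distance at most $\lceil\log(1/w_j)\rceil+1$ from the root. Substitute the given trees for its leaves, place dummy keys in its inner nodes, and delete the dummy keys.
\end{proof}

A {\em split} is a pair $(I,v)$, where $I$ is an interval and $v\in I$. Its {\em sides} are $\{x\in I:x<v\}$ and $\{x\in I:x>v\}$. A BST is described by its $n$ splits $(I_v,v)$, where $I_v$ is the set of keys in the subtree of $v$, and its cost is $\sum_v\nu(I_v)$. Consider variables $z_{I,v}\ge0$ subject to
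\begin{equation}\label{eq:lp}
\sum_vz_{[1,n],v}=1,\qquad \sum_{v\in I}z_{I,v}=\sum_{(I',v')\text{ with side }I}z_{I',v'}\quad\text{for every non-empty }I\ne[1,n].
\end{equation}

\begin{lemma}\label{lem:lp}
The solutions of~\eqref{eq:lp} are the convex combinations of incidence vectors of BSTs. A rational solution can be written as such a combination in polynomial time.
\end{lemma}
\begin{proof}
Every BST satisfies~\eqref{eq:lp}. Conversely, choose a split of $[1,n]$ of positive value and continue in both sides, as the equations allow. Subtract the largest multiple of the resulting tree that keeps $z\ge0$. This preserves the second family of equations and sets a variable to zero. After $O(n^3)$ rounds the variables of $[1,n]$ vanish, and then all variables do, by induction on decreasing length.
\end{proof}

The expected cost in scenario $s$ is the linear function $\sum z_{I,v}F^s(I)$. We can therefore minimize each of the three measures over {\em distributions} of BSTs, with costs replaced by expected costs, in polynomial time.

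\subsection{Results}
\label{subsec:approx.results}

We begin with hardness. A \textsc{Label Cover} instance is a bipartite multigraph $(U,U',E)$ with alphabets $\Sigma,\Sigma'$ and a possibly partial map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling of the vertices satisfies $e=(u,u')$ if $f_e$ maps the label of $u$ to that of $u'$. The {\em value} of the instance is the largest fraction of edges that a labeling satisfies.

\begin{lemma}[\cite{mr,ds}]\label{lem:lc}
For every fixed $\eta\in(0,1)$ there is a polynomial-time reduction from \textsc{3Sat} formulas of sufficiently large size $N$ to \textsc{Label Cover} instances with $\log|\Sigma|\le(\log N)^\eta$. The value is $1$ if the formula is satisfiable, and at most $(\log N)^{-3}$ otherwise.
\end{lemma}
\begin{proof}
For an absolute constant $c$, Moshkovitz and Raz~\cite{mr} give a reduction with values $1$ and at most $\delta=\delta(N)$, graphs of size $\mathrm{poly}(N/\delta)$, and alphabets of size at most $2^{\delta^{-c}}$. Take $\delta=(\log N)^{-\eta/(2c)}$. By Dinur and Steurer~\cite[Corollary~1.3]{ds}, $r$-fold parallel repetition turns value at most $\delta$ into value at most $(4\delta)^{r/4}$. A constant $r$ suffices, and then $\log|\Sigma|\le r(\log N)^{\eta/2}$.
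\end{proof}

Our gadget has integer parameters $D\ge1$ and $g$, with $2^g\ge\max\{D,2|\Sigma|\}$. Let $b=2^g+1$ and $\Sigma=\{1,\dots,|\Sigma|\}$. A {\em tower} of height $0$ has no keys. A tower of height $d\ge1$ is a sequence of $b$ subtowers of height $d-1$, with one new key between any two consecutive subtowers. The $2^g$ new keys form {\em layer} $1$, and layer $j$ of a subtower belongs to layer $j+1$ of the tower. Each key $x$ has a {\em list} $S(x)\subseteq\Sigma$. In layer $1$ it is empty. A key of the $i$-th subtower keeps its list from that subtower, with $\lceil i/2\rceil$ added if this number is in $\Sigma$. Thus layer $j$ has at most $b^j$ keys, and their lists have size less than $j$.

\begin{lemma}\label{lem:tower}
Consider a tower of height $d\le D$.
\begin{itemize}
\item[(a)] For every $a\in\Sigma$ there is a BST on the tower in which each key $x$ of layer $j$ has level at most $jg+1$ if $a\notin S(x)$, and at most $jg+\log D+6$ otherwise.
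\item[(b)] Let the tower be an interval of a larger BST, and let $y$ be an integer. Suppose that the keys just before and after the tower have level at most $y$, and that each key of layer $j$ has level at most $y+jg$. Then the positions of these two neighbors differ by at least $(d+1)2^{-y}$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts are by induction on $d$. For (a), let $v$ be the key between subtowers $2a-1$ and $2a$. Arrange the other $2^g-1$ keys of layer $1$ as a complete tree with $g$ levels. One of its empty slots receives $v$, with these two subtowers below it. Every other slot receives one subtower, arranged by induction. All keys in the two special subtowers have $a$ in their lists. Inside each of them, apply Lemma~\ref{lem:join} to single keys, with weight $b^{-i}/D$ for a key in layer $i$ of the subtower. Since $i\log b\le ig+D2^{-g}\log e\le ig+2$, such a key ends at level at most $(g+1)+ig+\log D+5$, as required.

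For (b), the two positions are distinct multiples of $2^{-y}$, which settles $d=0$. For $d\ge1$, every subtower satisfies the hypothesis with $y+g$ in place of $y$. The difference is therefore at least $b\,d\,2^{-y-g}>d\,2^{-y}$. Being a multiple of $2^{-y}$, it is at least $(d+1)2^{-y}$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $k$ be part of the input. For every fixed $\eps\in(0,1)$, it is NP-hard to approximate the optimal regret within an additive error of $(1-\eps)\log\log k$. The same holds for the optimal worst-case cost.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and an integer $h\ge3$ with $(1-2/h)(1-\eta)>1-\eps$. Take an instance from Lemma~\ref{lem:lc}, with $m$ edges, and set
\[
D=\lfloor(\log N)^{1-\eta}\rfloor,\quad g=\lceil\log\max\{D,2|\Sigma|\}\rceil,\quad y=\lceil\log m\rceil,\quad V=y+Dg.
\]
Note that $V=O(\log N)$. For each edge $(u,u')$ create a tower of height $D$, enclosed by two keys of its own, which have layer $0$ and empty lists. We say that $u$ {\em owns} all these keys. For a key $x$ of layer $j$, let $\base(x)=y+jg\le V$. Concatenate the towers, and append $2^{hV}-1$ {\em padding} keys.

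There is a scenario for every choice of
\begin{itemize}
\item $h$ edges $e_i=(u_i,u')$ with a common endpoint $u'\in U'$, repetitions allowed,
\item keys $x_i$ owned by $u_i$ such that the $h$ sets $f_{e_i}(S(x_i))$ are pairwise disjoint, and
\item a padding key $x_0$.
\end{itemize}
It puts weight $p$ on $x_0$ and adds weight $(1-p)/h$ to each of $x_1,\dots,x_h$. Here $p$ solves $(1-p)\beta+p\,hV=V$, where $\beta$ is the average of $\base(x_1),\dots,\base(x_h)$. Thus $p=(V-\beta)/(hV-\beta)\in[0,1/h]$. The numbers of keys and scenarios are $N^{O(1)}$.

Suppose first that a labeling $a$ satisfies all edges. Arrange each tower owned by $u$ according to Lemma~\ref{lem:tower}(a) with label $a(u)$, below its two enclosing keys. Arrange the padding keys as a complete tree. Join these trees by Lemma~\ref{lem:join}, with weight $1/(2m)$ for each tower and $1/2$ for the padding. Padding keys get level at most $hV+3$. A key $x$ owned by $u$ gets level at most $\base(x)+11$, plus $\log D$ if $a(u)\in S(x)$. In a scenario, at most one index $i$ has $a(u_i)\in S(x_i)$, since otherwise $a(u')$ would lie in two disjoint sets. Hence the worst-case cost is at most
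\[
V+(\log D)/h+11.
\]

Suppose next that the value is at most $(\log N)^{-3}$, and take any BST. Let $c=\lfloor\log(D/4h)\rfloor$, which is positive for large $N$. Call an owned key $x$ {\em deep} if its level exceeds $\base(x)+c$. If a tower and its enclosing keys include no deep key, then by Lemma~\ref{lem:tower}(b) their positions span a length of at least $D2^{-y-c}>2h/m$. These spans are disjoint parts of $(0,1)$, so there are fewer than $m/(2h)$ such towers. For each $u$ that owns a deep key, fix one and let $S_u$ be its list.

Draw a uniform edge $e_1=(u_1,u')$, and then independent uniform edges $e_i=(u_i,u')$ at $u'$, for $i=2,\dots,h$. These edges are exchangeable, and each is uniform in $E$. With probability at least $1/2$, all $u_i$ own deep keys. We claim that in some such outcome the sets $f_{e_i}(S_{u_i})$ are pairwise disjoint. If not, then by a union bound, the first two sets are defined and intersect with probability at least $1/h^2$. Label each $u$ by a uniform element of $S_u$. Label each $u'$ by choosing a uniform edge $e_2=(u_2,u')$ and applying $f_{e_2}$ to a fresh uniform element of $S_{u_2}$. Use arbitrary labels where these rules are undefined. In expectation this satisfies a fraction at least $1/(hD)^2>(\log N)^{-3}$ of the edges, a contradiction.

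By (P2), some padding key has level at least $hV$. Together with the deep keys from the claim, it defines a scenario of cost at least
\[
(1-p)(\beta+c)+p\,hV\ge V+(1-1/h)c.
\]

The optimal worst-case costs in the two cases thus differ by at least $(1-2/h)(1-\eta)\log\log N-O(1)$. Each scenario is supported on at most $h+1$ keys, so $\OPT_s\le h+1$, and the same bound holds for the optimal regrets. Since $\log\log k\le\log\log N+O(1)$, the gap exceeds $(1-\eps)\log\log k$ for large $N$.
\end{proof}

We now match this bound. Procedure \textsc{Round} turns a distribution $y$ over BSTs $T_1,\dots,T_M$ into one tree. It uses the weights $\sigma=\sum_sF^s$ and the parameters $R=2k^3$ and $Z=\frac12\lceil\log(2R+1)\rceil$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Statex \textbf{Input:} A non-empty interval $I$ and a probability vector $(y_1,\dots,y_M)$.
\Statex \textbf{Output:} A BST on $I$.
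\State If $|I|=1$ or $\sigma(I)=0$, return $T_1|I$.
\State Partition $I$ into at most $2R$ intervals $J$, each a single key or with $\sigma(J)\le\sigma(I)/R$.
\State Find a vertex $(y^J_t)$ of the polytope in which every $y^J$ is a probability vector and
\[
\textstyle\sum_{J,t}y^J_t\,\cost(T_t|J,F^s)=\sum_{J,t}y_t\,\cost(T_t|J,F^s)\qquad\text{for }s=1,\dots,k.
\]
\State For each $J$, take the tree $T_t|J$ if $y^J_t=1$ for some $t$, and \textsc{Round}$(J,y^J)$ otherwise.
\State Let $h_t(J)$ be the level in $T_t|I$ of the top key of $J$, and let $w_J=\frac1Z\sum_ty_t2^{-h_t(J)}$.
\State Join the trees by Lemma~\ref{lem:join} with weights $w_J$, and return the result.
\end{algorithmic}
\caption{Recursive procedure \textsc{Round}$(I,y)$}
\label{alg:round}
\end{algorithm}

\begin{lemma}\label{lem:round}
\textsc{Round}$([1,n],y)$ runs in polynomial time, and its output $T$ satisfies, for every $s$,
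\[
\cost(T,F^s)\le\sum_ty_t\,\cost(T_t,F^s)+\log\log k+7.
\]
\end{lemma}
\begin{proof}
For line 2, repeatedly cut off a longest prefix of weight at most $\sigma(I)/R$, and then the next key. Each complete round removes weight more than $\sigma(I)/R$, so there are fewer than $2R$ blocks. By (P2), the weights $w_J$ have sum at most $1$. The polytope in line 3 contains the point with $y^J=y$ for all $J$. It has one equation per block and $k$ further equations, and every block has a positive coordinate. Hence, at a vertex, at most $k$ blocks have two or more positive coordinates, and there are at most $k$ recursive calls.

By convexity, $\log(1/w_J)\le\log Z+\sum_ty_th_t(J)$. By (P3),
\[
\cost(T_t|I,F^s)\ge\sum_J\big(\cost(T_t|J,F^s)+F^s(J)(h_t(J)-1)\big).
\]
Let $c=\log Z+3$. The two inequalities, Lemma~\ref{lem:join} and the equations of line 3 show by induction that the output of a call costs at most
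\[
\sum_ty_t\,\cost(T_t|I,F^s)+c\sum_{I'}F^s(I').
\]
Here $I'$ ranges over the intervals of this call and of its descendants that get past line 1. At recursion depth $j\ge1$ below the initial call, these intervals have total $\sigma$-weight at most $k(k/R)^j$. The sum over $j\ge1$ is at most $1/k$. The total error is therefore at most $c(1+1/k)$. Since $2Z\le3\log k+3\le6\log k$, we have $c\le\log\log k+4.6$ and $c/k\le2.3$, which gives the bound.

The intervals of the calls are distinct and form a laminar family, so there are fewer than $2n$ calls. In line 3 the matrix does not depend on $y$, and the right-hand side is affine in $y$. Each level of recursion thus multiplies the common denominator of $y$ by an integer of polynomial length, and all numbers keep polynomial length.
\end{proof}

\begin{theorem}\label{thm:additive}
A BST whose regret exceeds the optimal regret by at most $\log\log k+7$ can be found in polynomial time, with $k$ part of the input. The same holds for the worst-case cost. Both guarantees hold even against the best distribution over BSTs.
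\end{theorem}
\begin{proof}
Minimize the measure over~\eqref{eq:lp}, and apply Lemmas~\ref{lem:lp} and~\ref{lem:round}.
\end{proof}

We end the section with multiplicative approximation, which can be made arbitrarily accurate.

\begin{theorem}\label{thm:ptas}
For every fixed $\eps>0$, a BST whose competitive ratio is within a factor $1+\eps$ of the optimal ratio can be found in polynomial time, with $k$ part of the input. The same holds for the worst-case cost.
\end{theorem}
\begin{proof}
Assume that $\eps\le1$ is rational, and let $\ell=\lceil(\log(1/\eps)+4)/\eps\rceil$. There are at most $(n+1)^{2^\ell}$ choices for the first $\ell$ levels of a BST. For each, set the variables of its splits to $1$, minimize the measure over~\eqref{eq:lp}, and apply Lemma~\ref{lem:lp}. All trees in the resulting distribution share these $\ell$ levels. For the choice made by an optimal tree, the distribution is at least as good as that tree.

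Keep the first $\ell$ levels, and consider an interval $J$ that hangs below level $\ell$. For $x\in J$, let $r_x$ be the expected level of $x$ within the subtree on $J$, and put $w_x=\eps2^{-\lceil(1+\eps)r_x\rceil}$. By convexity and (P2),
\[
\sum_{x\in J}w_x\le\eps\sum_{j\ge1}2^{j-1}2^{-(1+\eps)j}=\frac{\eps}{2(2^\eps-1)}<1.
\]
Build the subtree on $J$ by Lemma~\ref{lem:join}. Then $x$ has level at most
\[
\ell+(1+\eps)r_x+\log(1/\eps)+4\le(1+\eps)(\ell+r_x).
\]
Every level, and hence every cost, is at most $1+\eps$ times its expectation. Return the best tree found.
\end{proof}

\section{Worst-Case Regret of Binary Search Trees}
\label{sec:regret}

\subsection{Background and Measures}
\label{subsec:regret.background}

Recall that $C=\max_s\OPT_s$ and $\Lambda=\log(eC)>1$. In this section all implied constants are absolute. For non-negative numbers with sum $P$, let $H(p_1,\dots,p_m)=\sum_ip_i\log(P/p_i)$. This unnormalized entropy is homogeneous and non-decreasing in each argument. It also obeys the {\em grouping rule}: if the keys are partitioned repeatedly down to single keys, then the entropies of the successive partitions add up to the entropy of the weight vector.

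Fix weights $\nu$. Consider a split whose key has weight $p$ and whose sides have weights $l$ and $r$, and let $W=l+p+r$. We define its {\em gain} $a$ and its {\em imbalance} $b$ by
\[
a=H(p,l+r),\qquad b=l+r-H(l,r).
\]
Both are non-negative, and $a\le\min\{W,\;p\log(eW/p)\}$. Since $H(l,p,r)=a+H(l,r)$,
\begin{equation}\label{eq:split}
W=H(l,p,r)-a+b+p.
\end{equation}
Summing over the splits of a BST $T$ gives
\begin{equation}\label{eq:identity}
\cost(T,\nu)=H(\nu)-\sum a+\sum b+\nu([1,n]).
\end{equation}
For any family of weighted splits $u$ and coefficients $c_u\in[0,1]$, concavity of the logarithm gives
\begin{equation}\label{eq:gain}
\sum_uc_ua_u\le m\log\frac{e\sum_uW_u}{m},\qquad\text{where }m=\sum_uc_up_u,
\end{equation}
the right-hand side being $0$ if $m=0$. The following is the classical entropy argument.

\begin{proposition}\label{prop:entropy}
A BST with $\cost(T,F^s)\le\OPT_s+\log k+\log(e\,\OPT_s)+2$ for every $s$ can be found in polynomial time.
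\end{proposition}
\begin{proof}
Lemma~\ref{lem:join}, applied to single keys with weights $\frac1k\sum_sF^s_x$, gives $\cost(T,F^s)\le H(F^s)+\log k+3$. Equations~\eqref{eq:identity} and~\eqref{eq:gain} for an optimal tree give $H(F^s)\le\OPT_s+\log(e\,\OPT_s)-1$.
\end{proof}

We also need a known balance property, whose short proof we include.

\begin{lemma}[\cite{hlm}]\label{lem:third}
In an optimal BST, the subtree of a child has at most $2/3$ of the weight of the subtree of its parent.
\end{lemma}
\begin{proof}
Let $d$ be the difference of the two weights. A single rotation does not reduce the cost, so the child and its outer subtree together weigh at most $d$. A double rotation does not either, so the inner subtree of the child weighs at most $d$. The subtree of the child thus weighs at most $2d$.
\end{proof}

\subsection{Results}
\label{subsec:regret.results}

The upper bound comes from an inequality for the optimal cost of a mixture of scenarios, which we prove in Section~\ref{subsec:mixture}.

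\begin{theorem}\label{thm:mixture}
For every probability vector $\lambda$ on the scenarios and every $\eps\in(0,1/12]$,
\[
\OPT\Big(\sum_s\lambda_sF^s\Big)\le\sum_s\lambda_s\OPT_s+\Big(1-\frac1k\Big)\Lambda+O\Big(\eps\Lambda+\frac{k^2}{\eps^3}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every instance, a BST of regret at most $\log k+(1-1/k)\Lambda+O(\Lambda^{5/6})$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Return the better of the trees from Theorem~\ref{thm:additive} and Proposition~\ref{prop:entropy}. If $\Lambda^{1/6}\le12k$, then $\Lambda/k\le12\Lambda^{5/6}$, and the second tree satisfies the bound.

Otherwise take $\eps=\Lambda^{-1/6}<1/12$, so that $\eps\Lambda+k^2/\eps^3\le2\Lambda^{5/6}$. By the minimax theorem, the least regret of a distribution over BSTs equals
\[
\max_\lambda\Big\{\OPT\Big(\sum_s\lambda_sF^s\Big)-\sum_s\lambda_s\OPT_s\Big\}.
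\]
By Theorem~\ref{thm:mixture} this is at most $(1-1/k)\Lambda+O(\Lambda^{5/6})$. The regret of the first tree is larger by at most $\log\log k+7\le\log k+7$.
\end{proof}

Next we show that both leading terms are necessary.

\begin{theorem}\label{thm:lower}
For all integers $k\ge2$ and $D\ge1$ there are $k$ scenarios on $k(2^D-1)$ keys for which every BST has regret at least
\[
\log k+(1-1/k)\log D-5\ \ge\ \log k+(1-1/k)\Lambda-7.
\]
\end{theorem}
\begin{proof}
Take a complete BST with $D$ levels, and give a node $v$ of level $\ell(v)$ the probability $q_v=2^{1-\ell(v)}/D$. Replace each node by a {\em group} of $k$ consecutive keys. Scenario $s$ puts weight $q_v$ on the $s$-th key of group $v$. Let $\bar\ell=\sum_vq_v\ell(v)=(D+1)/2$. Then $\OPT_s\le\bar\ell\le D$, which gives the second inequality, and $H(q)=\bar\ell-1+\log D$.

Take any BST $T$, and let $t_v<d_v$ be the two smallest levels in group $v$. By (P2), $\sum_v2^{-t_v}\le D/2$. By (P1), the positions of group $v$ span a length of at least $2^{-d_v}$, so $\sum_v2^{-d_v}\le1$. Gibbs' inequality $\sum_vq_vx_v\ge H(q)-\log\sum_v2^{-x_v}$ yields
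\[
\sum_vq_vt_v\ge\bar\ell,\qquad\sum_vq_vd_v\ge\bar\ell-1+\log D.
\]

By (P2), the levels in the restriction of $T$ to a group sum to at least $\log k!\ge k(\log k-2)$. The top key of group $v$ has $t_v-1$ ancestors outside the group. Every other key has at least $d_v-2$, because it equals or descends from a key of level $2$ in the restriction. The average level in the group is therefore at least $\log k-4+t_v/k+(1-1/k)d_v$. Multiplying by $q_v$ and summing,
\[
\frac1k\sum_s\cost(T,F^s)\ge\bar\ell+\log k+(1-1/k)\log D-5.
\]
Since $\OPT_s\le\bar\ell$ for all $s$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:worst}
For $k\ge2$ and $n\ge k^2$, the largest optimal regret of an instance with $n$ keys and $k$ scenarios is $\log k+(1-1/k)\log\log n+\xi$, where $-O(1)\le\xi\le O((\log\log n)^{5/6})$.
\end{corollary}
\begin{proof}
Use $C\le\lceil\log(n+1)\rceil$ in Theorem~\ref{thm:upper}. In Theorem~\ref{thm:lower}, take $D=\lfloor\log(n/k+1)\rfloor=\Omega(\log n)$ and add keys of weight zero.
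\end{proof}

\subsection{Interleaving the Optimal Trees}
\label{subsec:mixture}

It remains to prove Theorem~\ref{thm:mixture}. Let $G^s=\lambda_sF^s$ and $\mu=\sum_sG^s$, and discard the keys with $\mu_x=0$. For a non-empty set $X$ of keys, let $\pi(X)$ be the probability vector with entries $\pi_s(X)=G^s(X)/\mu(X)$.

Fix an optimal BST $T^s$ for each $G^s$. A {\em node} is a pair $u=(s,v)$, which stands for the split $(I_u,v)$ of $T^s$ at key $v$. We write $W_u=G^s(I_u)$ and $p_u=G^s_v$, and we write $a_u$ and $b_u$ for the gain and imbalance of $u$ under $G^s$. Let $A=\sum_ua_u$ and $B=\sum_ub_u$, summing over all $k$ trees. Then $\sum_up_u=1$ and $\sum_uW_u=\bar C$, where $\bar C=\sum_s\lambda_s\OPT_s\le C$. By~\eqref{eq:identity}, $\sum_sH(G^s)=\bar C+A-B-1$. We obtain
\begin{equation}\label{eq:AB}
A\le\Lambda,\qquad B\le A+2,\qquad H(\mu)\le\bar C+A-B+\log k.
\end{equation}
The first inequality is~\eqref{eq:gain}. The second follows from $\OPT_s\le H(F^s)+3$, which holds by Lemma~\ref{lem:join}. The third follows from $H(\mu)\le H(\lambda)+\sum_sH(G^s)$.

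Our aim is a tree for $\mu$ whose imbalance is about $B$ and whose gain is at least about $A-(1-1/k)\Lambda$. We first divide the keys into regions in which $\pi$ is nearly constant. Below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:cells}
There is a rooted tree of intervals, called {\em cells}, with the following properties. The root contains all keys, the leaves are single keys, and every other cell is partitioned by its two or more children. The total $\mu$-weight of all cells is $O(\eps^{-2})$. If a cell $I$ has more than three children, then $\|\pi(J)-\pi(I)\|\le\eps$ for each child $J$.
\end{lemma}
\begin{proof}
We define the {\em pieces} of an interval $X$ with $|X|\ge2$. If $X$ has a key of weight more than $\mu(X)/3$, fix one and call it heavy. The pieces are then this key and the non-empty intervals on its two sides. Otherwise, cut $X$ into two pieces of weight at least $\mu(X)/3$ each.

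To {\em process} a cell $I$ with $|I|\ge2$, start with the partition $\{I\}$. While some member $X$ with $|X|\ge2$ has $\|\pi(Y)-\pi(I)\|\le\eps$ for all its pieces $Y$, replace $X$ by its pieces. The final members become the children of $I$, unless the partition is still $\{I\}$. Call the final members with at least two keys {\em stuck}. Each stuck cell receives its pieces as children, and these are processed in turn. We begin by processing the root. Only the weight bound needs proof.

A key is the heavy key of at most one stuck cell, so the stuck cells with a heavy key weigh at most $3$ in total. Any other stuck cell $X$ arising from $I$ has a piece $Y$ with $\mu(Y)\|\pi(Y)-\pi(I)\|^2\ge\eps^2\mu(X)/3$. Let $Q(X)=\mu(X)\|\pi(X)\|^2$. For every partition of $I$ into sets $Y$,
\[
\sum_YQ(Y)-Q(I)=\sum_Y\mu(Y)\|\pi(Y)-\pi(I)\|^2.
\]
Apply this to each processed cell $I$, partitioned into its single-key members and the pieces of its stuck members. The left-hand sides telescope to at most $\sum_xQ(\{x\})\le1$. Hence all stuck cells together weigh at most $3+3\eps^{-2}$. Finally, each cell is the root, a single key, a stuck cell, or a piece of a stuck cell.
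\end{proof}

Let $t_s(J)$ be the top key of a cell $J$ in $T^s$. The {\em marks} of $J$ are its first key, its last key, and $t_1(J),\dots,t_k(J)$. A node $u$ is {\em dirty} if there is a cell $J$ such that $I_u$ contains a mark of $J$ and $W_u\le\mu(J)/\eps$. Otherwise it is {\em clean}. The nodes of $T^s$ whose intervals contain a given key form a path. By Lemma~\ref{lem:third}, those of weight at most $\mu(J)/\eps$ have total weight at most $3\mu(J)/\eps$. Therefore
\begin{equation}\label{eq:dirty}
\Delta:=\sum_{u\text{ dirty}}W_u\le\frac{3k(k+2)}{\eps}\sum_J\mu(J)=O(k^2/\eps^3).
\end{equation}
The {\em home} of a node $u$ is the smallest cell containing $I_u$.

\begin{lemma}\label{lem:clean}
Let $u=(s,v)$ be a clean node with home $I$.
\begin{itemize}
\item[(a)] The cell $I$ has more than three children, and each child $J$ that meets $I_u$ has $\mu(J)<\eps W_u$. Moreover, $p_u<\eps W_u$ and $|\pi_s(I_u)-\pi_s(I)|\le3\eps$.
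\item[(b)] The node $u$ has two children in $T^s$. Each has weight at least $W_u/4$ and home $I$.
\item[(c)] Let $J$ be a child of $I$ that meets $I_u$. If $x\in J$ is $v$ or an ancestor of $v$ in $T^s$, then $x=t_s(J)$.
\item[(d)] Let $u'$ be a clean node of any tree whose home is a proper descendant of $I$. Then $I_{u'}$ is disjoint from $I_u$ or contained in a side of $u$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $I=\{v\}$, this cell makes $u$ dirty. So $I_u$ meets at least two children of $I$, and it contains the first or last key of each child $J$ that it meets. As $u$ is clean, $\mu(J)<\eps W_u$, and in particular $p_u<\eps W_u$. These children cover $I_u$ and $\mu(I_u)\ge W_u$, so there are more than $1/\eps$ of them. The interval $I_u$ consists of whole children, on which $\pi_s$ is within $\eps$ of $\pi_s(I)$, and at most two partial children, of total weight less than $2\eps\mu(I_u)$. This gives the last bound.

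(b) By Lemma~\ref{lem:third} and (a), each side of $u$ has $G^s$-weight at least $(1/3-\eps)W_u\ge W_u/4$. By (a), it does not fit in a child of $I$.

(c) Suppose otherwise, say $x>t_s(J)$. Since $t_s(J)$ is a proper ancestor of $x$, the key $x$ and its left subtree lie in $J$. By Lemma~\ref{lem:third}, their $G^s$-weight is at least $W_{(s,x)}/3\ge W_u/3$. This contradicts (a).

(d) Let $J$ be the child of $I$ that contains $I_{u'}$, and suppose that $I_{u'}$ meets $I_u$. Since $u'$ is clean and $W_{u'}\le\mu(J)$, we have $t_s(J)\notin I_{u'}$. The keys immediately before and after $I_u$, when they exist, are ancestors of $v$. By (c), $I_{u'}$ contains neither these keys nor $v$.
\end{proof}

We now construct the tree. Every cell $I$ picks at most one scenario at random, choosing $s$ with probability $\max\{0,\pi_s(I)-3\eps\}$. A clean node $u=(s,v)$ is {\em selected} if its home $I$ picks $s$. By Lemma~\ref{lem:clean}(a), the probability $q_u$ of this event satisfies $q_u\le\pi_s(I_u)$. Thus
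\begin{equation}\label{eq:q}
q_u\ge\pi_s(I)-3\eps,\qquad q_u\,\mu(I_u)\le W_u.
\end{equation}
Let $b'_u$ be the imbalance of the split $u$ under $\mu$.

\begin{lemma}\label{lem:glue}
$\displaystyle\OPT(\mu)\le H(\mu)-\sum_{u\text{ clean}}q_ua_u+\sum_{u\text{ clean}}q_ub'_u+12\Delta+4$.
\end{lemma}
\begin{proof}
For two distinct selected nodes, either their intervals are disjoint, or one interval lies in a side of the other node. If the homes are equal, this holds because both nodes belong to one tree. If the homes are disjoint it is trivial, and if they are properly nested it is Lemma~\ref{lem:clean}(d). In particular, selected nodes have distinct keys.

Build a BST on an interval $X$ recursively, starting with all keys. If $X=I_u$ for a selected node $u$, make the key of $u$ the root and recurse on both sides. Otherwise call $X$ {\em loose}. Partition it into the maximal intervals of selected nodes inside $X$ and the remaining single keys. Recurse on those intervals, and join all parts by Lemma~\ref{lem:join} with weights proportional to $\mu$. The recursion reaches every selected node.

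A selected node $u$ adds $\mu(I_u)$ to the cost, which we expand by~\eqref{eq:split}. By monotonicity of $H$, its gain under $\mu$ is at least $a_u$. A loose interval $X$ adds at most the entropy of its partition plus $3\mu(X)$. By the grouping rule, the total cost is at most
\[
H(\mu)+1+\sum_{u\text{ selected}}(b'_u-a_u)+3\sum_{X\text{ loose}}\mu(X).
\]
A loose interval other than the initial one equals $I_c$ for a child $c$ of a selected node $u$. By Lemma~\ref{lem:clean}(b), $c$ would be selected if it were clean, so it is dirty. By~\eqref{eq:q}, its expected contribution to the last sum is at most $q_u\mu(I_u)\le W_u\le4W_c$. That sum therefore has expectation at most $1+4\Delta$.
\end{proof}

Two sums remain to be estimated. The first estimate says that measuring imbalance under $\mu$ costs little.

\begin{lemma}\label{lem:imbalance}
$\displaystyle\sum_{u\text{ clean}}q_ub'_u\le B+O(\eps\Lambda+\eps^{-1}\log k)$.
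\end{lemma}
\begin{proof}
For a node $u=(s,v)$ with $W_u>p_u$, let $\alpha_u$ and $\beta_u$ be the shares of the left side in the weight of $I_u\setminus\{v\}$, under $\mu$ and $G^s$ respectively. Let $\psi(\alpha)=1-H(\alpha,1-\alpha)$. Then $b'_u\le\mu(I_u)\psi(\alpha_u)$ and $b_u=(W_u-p_u)\psi(\beta_u)$.

Write $\KL$ for relative entropy in bits. A search in $T^s$ reveals at each node whether the key is found and, if not, on which side it lies. Apply the chain rule to this process, and keep only the terms of the second kind. For $\lambda_s>0$ this gives
\[
\sum_{u\in T^s,\ W_u>p_u}(W_u-p_u)\KL(\beta_u\|\alpha_u)\le\lambda_s\KL(F^s\|\mu)\le\lambda_s\log(1/\lambda_s),
\]
where we used $\mu\ge\lambda_sF^s$. The right-hand sides sum to at most $\log k$.

If $u$ is clean, then $\beta=\beta_u\in[1/4,3/4]$ by Lemma~\ref{lem:clean}(b). In this range $\psi''(\beta)=1/(\beta(1-\beta)\ln2)\le8$. Hence $|\psi'(\beta)|\le8|\beta-\frac12|$, and the $\chi^2$ bound gives $\KL(\alpha\|\beta)\le8(\alpha-\beta)^2$ for every $\alpha$. Pinsker's inequality gives $\psi(\beta)\ge2(\beta-\frac12)^2$ and $\KL(\beta\|\alpha)\ge2(\alpha-\beta)^2$. Using $8xy\le2\eps x^2+8y^2/\eps$, we get
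\begin{align*}
\psi(\alpha)&=\psi(\beta)+\psi'(\beta)(\alpha-\beta)+\KL(\alpha\|\beta)\\
&\le(1+\eps)\psi(\beta)+\frac{16}{\eps}(\alpha-\beta)^2\le(1+\eps)\psi(\beta)+\frac8\eps\KL(\beta\|\alpha).
\end{align*}
By~\eqref{eq:q} and Lemma~\ref{lem:clean}(a), $q_ub'_u\le W_u\psi(\alpha_u)\le(W_u-p_u)\psi(\alpha_u)/(1-\eps)$. The sum in the lemma is thus at most $((1+\eps)B+8\eps^{-1}\log k)/(1-\eps)$, and $B\le\Lambda+2$ by~\eqref{eq:AB}.
\end{proof}

The second estimate bounds the key weight of the clean nodes that are not selected. It is the source of the coefficient $1-1/k$.

\begin{lemma}\label{lem:missed}
$\displaystyle\sum_{u\text{ clean}}(1-q_u)p_u\le1-\frac1k+4\eps$.
\end{lemma}
\begin{proof}
For $y\in\mathbb R^k_{\ge0}$ let $|y|=\sum_sy_s$, and define
\[
\Phi(y)=\Big(1-\frac1{2k}\Big)|y|-\frac{\|y\|^2}{2|y|},\qquad\Phi(0)=0.
\]
This function is concave and homogeneous, and hence superadditive. For $y\ne0$, the vector $\rho=y/|y|$ has $\|\rho\|^2\ge1/k$. Therefore $0\le\Phi(y)\le(1-1/k)|y|$ and
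\begin{equation}\label{eq:gradient}
\frac{\partial\Phi}{\partial y_s}=1-\rho_s+\frac12\Big(\|\rho\|^2-\frac1k\Big)\ge1-\rho_s\ge0.
\end{equation}

For a cell $I$, let $y(I)$ be the vector with entries $G^s(I\setminus\{t_s(I)\})$. For a child $J$ of $I$, let $y'(J)$ have entries $G^s(J\setminus\{t_s(I)\})$. The vectors $y'(J)$ of the children sum to $y(I)$. Also $y'(J)\ge y(J)$, because $t_s(I)\in J$ implies $t_s(J)=t_s(I)$. So the numbers $\delta(J)=\Phi(y'(J))-\Phi(y(J))$ are non-negative. By superadditivity and telescoping, their sum over all non-root cells is at most the value of $\Phi(y(\cdot))$ at the root, which is at most $1-1/k$.

Let $u=(s,v)$ be clean with home $I$, and let $J$ be the child of $I$ that contains $v$. By Lemma~\ref{lem:clean}(c), $v=t_s(J)$. Hence the pair $(J,s)$ determines $u$, and $J\subseteq I_u$. Since $u$ is clean and $W_u\le\mu(I)$, the interval $I_u$ contains no mark of $I$. It follows that $y'(J)=(G^1(J),\dots,G^k(J))$. Concavity and~\eqref{eq:gradient} now give
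\[
\delta(J)\ge\nabla\Phi(y'(J))\cdot(y'(J)-y(J))\ge\sum_{r=1}^k(1-\pi_r(J))\,G^r_{t_r(J)}.
\]
The term $r=s$ equals $(1-\pi_s(J))p_u$, and distinct clean nodes use distinct terms. These quantities therefore sum to at most $1-1/k$. Finally, $1-q_u\le1-\pi_s(J)+4\eps$ by~\eqref{eq:q} and Lemmas~\ref{lem:cells} and~\ref{lem:clean}(a), and $\sum_up_u=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Let $m\le1$ be the sum in Lemma~\ref{lem:missed}. By~\eqref{eq:gain},
\[
\sum_{u\text{ clean}}(1-q_u)a_u\le m\log(eC/m)\le m\Lambda+1.
\]
The dirty nodes have total gain at most $\Delta$, since $a_u\le W_u$. Hence
\[
\sum_{u\text{ clean}}q_ua_u\ge A-(1-1/k+4\eps)\Lambda-\Delta-1.
\]
Substitute this bound, Lemma~\ref{lem:imbalance} and the bound on $H(\mu)$ from~\eqref{eq:AB} into Lemma~\ref{lem:glue}. The terms $A$ and $B$ cancel, and~\eqref{eq:dirty} gives $\OPT(\mu)\le\bar C+(1-1/k)\Lambda+O(\eps\Lambda+k^2/\eps^3)$.
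\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For $n\ge k^2$, sharing one BST among $k$ scenarios costs $\log k+(1-1/k)\log\log n$ extra comparisons in the worst case, up to an error of $O((\log\log n)^{5/6})$. We do not know whether this error can be reduced to a constant. On a given instance, the competitive ratio can be approximated arbitrarily well, whereas the additive approximation threshold for the regret is asymptotically $\log\log k$, unless $\mathrm P=\mathrm{NP}$. The exponent in the running time of our approximation scheme grows quickly with $1/\eps$, and it is open whether this dependence can be moved out of the exponent.

\end{document}
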